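# An Exact Law for the Emergence of Sparse Interaction Primitives in Well-Trained DNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how many interaction primitives are needed to explain a deep neural network (DNN) that is well trained on occluded samples. The task and the architecture are arbitrary. We only require that combining the network's output with its own output on a further occluded copy of the input barely lowers the loss.

Under the squared loss, every such network on $n$ input variables is matched by $O(n^{k-1})$ Harsanyi interactions, with normalized mean squared error at most any prescribed constant above
$$E_k=\int_0^1\frac{\rho^k(1-\rho)^k}{\big(\rho^k+(1-\rho)^k\big)^2}\,d\rho .$$
Conversely, on some tasks, $o(n^k/\log^2 n)$ AND-OR interactions cannot match the Bayes-optimal predictor with error below $E_k-o(1)$. Thus error $\varepsilon$ costs $n^{(1+o(1))/(4\varepsilon)}$ interactions in the worst case.

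We also prove polynomial sparsity for other losses, including cross-entropy with bounded scores. For arbitrary bounded networks, we give a necessary and sufficient condition for quasi-polynomial sparsity.

## 1 Introduction

A basic question in explainable AI is why the outputs of a DNN on the $2^n$ masked versions of a sample can often be summarized by a few symbolic patterns. Ren et al. (2024) proposed that the cause lies in the task: a network that is well trained to handle occlusion should encode sparse interactions, whatever its architecture.

This proposal has remained unproved. Ren et al. (2024), and more recently Zhang et al. (2026), bound the number of salient interactions in terms of a cancellation ratio, which their conditions do not control. We show in Section 3.3 that those conditions do not force sparsity beyond the trivial count of low-order subsets. Moreover, the conditions are assumed of the trained network and are not derived from its loss.

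We therefore ask *whether good training on occluded samples forces a short interaction model by itself, and how short that model can be.* We prove three results.

(i) A bounded network has a sparse interaction model **if and only if** its output is stable under slight further occlusion, up to quasi-polynomial factors (Theorem 1).

(ii) For **every** bounded network and every task, either this stability holds, or a simple ensemble of two calls to the network has noticeably lower loss (Theorem 2).

(iii) Our main result is the **exact** worst-case trade-off between sparsity and error for well-trained networks (Theorem 3). With $n^\alpha$ interactions, for non-integer $\alpha>0$, the error tends to $E_{\lceil\alpha\rceil}$.

Errors are mean squared errors, averaged over all occlusion levels. The interactions belong to a surrogate that matches the network. Section 3.3 shows that both features are needed, even for Bayes-optimal predictors.

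## 2 Related Work

• *Sparsity of interactions.* Sparsity was reported empirically by Li and Zhang (2023). The closest theory is that of Ren et al. (2024) and Zhang et al. (2026). Kang et al. (2024; 2025) exploit sparsity algorithmically, and Tsai et al. (2023) fit interaction surrogates by least squares. The ExactLLM benchmark (2026) reports that exact Harsanyi dividends of language models can be dense. Chattopadhyay et al. (2025) relate exact and approximate sparsity of Boolean functions through random restrictions, a standard tool that we also use.

• *Consequences of loss minimization.* The optimum of masked training is a conditional expectation (Covert et al., 2021), and Gögl et al. (2026) use the resulting martingale property as a training penalty. We borrow from Błasiok et al. (2023; 2024) the idea of measuring training quality by the gain available from simple post-processing. They use it to prove calibration and multicalibration.

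• *Analysis of set functions.* The passage from noise stability to low degree is classical (Benjamini et al., 1999; Klivans et al., 2004). So is the harmonic decomposition in Lemma 1 (Dunkl, 1976; Filmus and Mossel, 2019), which we reprove for completeness. Our averaging over occlusion levels resembles the area theorem of coding theory (Ashikhmin et al., 2004). The case $k=1$ of our extremal problem is related to the reliability inequality of Moore and Shannon (1956). Our hard tasks use standard secret sharing (Ito et al., 1987).

## 3 Well-trained DNNs admit sparse interaction models

### 3.1 Overview of the setting

• **Masked outputs.** A *task* is any distribution of a sample $(X,Y)$, where $X$ has input variables indexed by $N=\{1,\dots,n\}$. Let $V(S)=v(X_S)$ be the network's score when only the variables in $S$ are unmasked. We assume that it is square integrable.

Reveal the variables in a uniformly random order, independent of the sample, and let $S_m$ contain the first $m$ of them. We call $m$ the *level*. Put
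$$\|F\|_m^2=\mathbb E\,F(S_m)^2,\qquad \|F\|^2=\frac1{n+1}\sum_{m=0}^n\|F\|_m^2 .$$
The *error* of a surrogate $g$ is $\|V-g\|^2$. A single fixed sample is covered by taking the task to be a point mass.

• **Surrogates.** An *interaction model* with $s$ terms has the form
$$g(S)=\sum_{A\in\Omega}I(A)\,\mathbf 1[A\subseteq S],\qquad |\Omega|\le s .$$
The effects $I(A)$ depend on the sample, but the dictionary $\Omega$ is shared by all samples. These effects are the Harsanyi interactions of $g$ (Harsanyi, 1963), with $I(\emptyset)$ as the bias.

Our lower bounds hold for a larger class. A *rule* is a function $\mathbf 1[A\subseteq S,\ A'\cap S=\emptyset]$ with $A,A'$ disjoint, and its *length* is $|A|+|A'|$. A *rule model* with $s$ terms is a linear combination of at most $s$ rules. Both the rules and their coefficients may depend on the sample, without any bound on length or magnitude. Up to one bias term, this includes AND-OR models.

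• **Stability under occlusion.** Define
$$D(a,m)=\mathbb E\big(V(S_m)-V(S_a)\big)^2,\qquad \omega(\delta)=\max_{0\le t\le\delta n}\frac1{n+1}\sum_{m=t}^nD(m-t,m).$$
Thus $\omega(\delta)$ measures the effect of masking up to $\delta n$ more variables.

• **Well-trained networks.** Fix a loss $\ell\ge0$ and let $L_m=\mathbb E\,\ell(Y,V(S_m))$. The *two-view gap* is
$$\Delta=\frac1{n+1}\sum_{m=0}^n\Delta_m,\qquad \Delta_m=L_m-\inf_{a\le m,\ \alpha,\alpha'\in\mathbb R}\mathbb E\,\ell\big(Y,\alpha V(S_m)+\alpha'V(S_a)\big).$$
Since $S_a\subseteq S_m$, this ensemble sees nothing beyond the network's own input. Under the squared loss, the Bayes predictor $\mathbb E[Y\mid X_S]$ has $\Delta=0$. A network can also have a small gap while being far from Bayes-optimal.

### 3.2 Proving the sparsity law

Throughout, $C$ and $c$ denote positive absolute constants. We first characterize sparsity without reference to training.

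**Theorem 1** (Proven in Appendix A.3). *Suppose $|V|\le1$.*

*(a) For every $0<\delta\le1/4$, some interaction model with $\exp(C\delta^{-8})(n+1)^{2/\delta}$ terms has error at most $10\,\omega(\delta)+9\delta$.*

*(b) Let $0<\varepsilon\le1/12$. If some rule model with $s\ge1$ terms has error at most $\varepsilon$, then $\omega(\delta)\le C\varepsilon$ for $\delta=\varepsilon^3/(6\log(s/\varepsilon))$.*

Hence, for a sequence of bounded networks, the following two properties are equivalent:

- Every fixed error is attainable with $\exp(\operatorname{polylog} n)$ terms.
- The quantity $\omega(\delta)$ can be made smaller than any fixed constant with $\delta=1/\operatorname{polylog} n$.

Second, training supplies this stability.

**Theorem 2** (Proven in Appendix A.4). *Suppose $|V|\le1$. Suppose that each $\ell(y,\cdot)$ is $\mu$-strongly convex and at most $\ell_{\max}$ on $[-1,1]$. Then, for $0<\delta\le1/4$,*
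$$\omega(\delta)\le\frac{8\Delta+4\ell_{\max}\delta}{\mu}.$$
*Consequently, $O_\delta(n^{2/\delta})$ interactions attain error $O_{\mu,\ell_{\max}}(\Delta+\delta)$.*

After rescaling, this applies to the score used by Ren et al. (2024), the log-odds $v$ of the true class, provided it is bounded. Indeed, cross-entropy equals $\log(1+e^{-v})$. The proof only uses $\alpha=\alpha'=1/2$. Averaging the two logit vectors achieves at least that gain, because $v$ is concave in the logits.

Third, for the squared loss we find the exact trade-off.

**Theorem 3** (Main theorem; proven in Appendices A.5 and A.6). *Let $\ell(y,z)=(y-z)^2$, and fix an integer $k\ge1$.*

*(a) Let $0<\gamma<1$. For every $n$, every task with $\mathbb EY^2\le1$, and every network with $\Delta\le c\gamma^9/k^3$, there is an interaction model with $2^K(n+1)^{k-1}$ terms and error at most $E_k+\gamma$. Here $K\le Ck^3\gamma^{-4}\log(2/\gamma)$.*

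*(b) For every $n\ge2k$, there is a task with $\mathbb EY^2=1$ whose Bayes predictor has the following property. As $n\to\infty$, rule models with $o(n^k/\log^2n)$ terms have error at least $E_k-o(1)$.*

Suppose that $s/n^{k-1}\to\infty$ and $s=o(n^k/\log^2n)$. Then the best error with $s$ terms, in the worst case over normalized tasks and networks with vanishing gap, converges to $E_k$. The limit is the same for interaction models and for rule models.

| Budget $n^\alpha$ | Limiting worst-case error |
|---|---|
| $0<\alpha<1$ | $E_1=1/6\approx0.167$ |
| $1<\alpha<2$ | $E_2=1/2-\pi/8\approx0.107$ |
| $2<\alpha<3$ | $E_3=1/6-4\pi/(81\sqrt3)\approx0.077$ |
| $k-1<\alpha<k$ | $E_k\le1/(4k)$, with $kE_k\to1/4$ |

In particular, if $n\to\infty$ and then $\varepsilon\to0$, the optimal exponent for error $\varepsilon$ is $(1+o(1))/(4\varepsilon)$.

**Where the constant comes from.** Let $G(\rho)$ be the second moment of the score when a fraction $\rho$ of the input is visible. Let $T(\rho)$ be the part of it that interactions of order below $k$ cannot explain at that level. The proof establishes discrete, approximate forms of
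$$T\le\frac{\rho(1-\rho)}{k}\,G'\qquad\text{and}\qquad T\le G(1-G).$$
The integral of $T$ is largest when both are equalities and the transition is centered at $\rho=1/2$. This gives
$$G^*(\rho)=\frac{\rho^k}{\rho^k+(1-\rho)^k},\qquad E_k=\int_0^1G^*(1-G^*)\,d\rho .$$
We then merge the approximations for all levels at a cost independent of $n$. For the lower bound, we construct a task that realizes $G^*$.

**Classification.** For a Bayes predictor, let $\sigma^2=\mathbb E(V(N)-V(\emptyset))^2$. Applying part (a) to the target $(V(N)-V(\emptyset))/\sigma$ gives error $(E_k+\gamma)\sigma^2$.

This constant is sharp for binary labels too. In the task of part (b), clip $Y$ to $[-B,B]$ to obtain $Y_B$, and draw a label in $\{\pm1\}$ with conditional mean $Y_B/B$. On every mask, $B$ times the new Bayes predictor is within $\|Y-Y_B\|_{L^2}$ of the old one in $L^2$. Now let $B\to\infty$.

### 3.3 When does sparsity fail?

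The claims in the first two scenarios are proven in Appendix A.7.

**Scenario 1: only the average output is controlled.** Fix $M\ge2$. There are polynomial networks of degree $M$ whose average output at level $m$ is exactly $m/n$, but for which $o(n^M/\log^2n)$ rules leave a constant error.

These networks satisfy all three conditions of Ren et al. (2024) with $p=1$. After rescaling, they also satisfy both criteria of Zhang et al. (2026). The exponent is therefore the trivial one, $M$, and is not controlled by $p$. The inequalities in those papers are not contradicted, because their cancellation ratios degenerate here.

**Scenario 2: every mask, or one prescribed level, must be matched.** For even $n$, there is a binary task whose Bayes predictor needs more than $\binom n{n/2}/(8n)$ rules to attain mean squared error $1/100$ at level $n/2$. This holds on every sample. Thus even perfect training does not give a sparse model that matches all $2^n$ outputs within $1/10$. In particular, it does not make the exact Harsanyi dividends sparse.

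**Scenario 3: the output is unstable.** For $V(S)=(-1)^{|S|}$ we have $\omega(1/n)\ge2$. Theorem 1(b) then shows that a sufficiently small constant error requires $e^{\Omega(n)}$ rules.

## 4 Significance of the sparsity law

• The law applies to loss minimizers of finite capacity. Let $0\in\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be model classes such that $\mathcal F_{i+1}$ contains the two-view ensembles of members of $\mathcal F_i$. Deterministic ensembles suffice: the second view can be selected by an independent random order, and this order can be fixed at each level without increasing the loss.

A minimizer of the level-averaged squared loss over $\mathcal F_i$ then has $\Delta\le\mathrm{OPT}_i-\mathrm{OPT}_{i+1}$. These differences sum to at most $\mathbb EY^2\le1$. So Theorem 3(a) applies to all but $Ck^3\gamma^{-9}$ of the classes. This telescoping argument is due to Błasiok et al. (2024).

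• One AND dictionary shared by all samples attains the optimal worst-case exponent. OR interactions, mixed rules and sample-specific dictionaries cannot improve it.

• A lack of sparsity reveals a way to improve the network. By Theorem 2, a bounded network that is far from all polynomial-size interaction models can lower its masked loss with one extra forward pass.

## 5 Conclusion, discussions, and open problems

We have proved that good training on occluded samples forces sparse interaction models, and we have found the exact worst-case law.

The factor $2^K$ is large, so the theorems describe growth in $n$ and do not predict the counts observed at $n\approx10$. They also do not show that a particular optimizer reaches a small gap. Three problems remain: reducing $2^K$, finding the exact constants for cross-entropy, and describing the transition between $n^k/\log^2n$ and $n^k$ terms.

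## References

- A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.
- I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.
- J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. When does optimizing a proper loss yield calibration? *NeurIPS*, 2023.
- J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024. arXiv:2304.09424.
- A. Chattopadhyay, Y. Dahiya, S. Lovett. Exact versus approximate representations of Boolean functions in the De Morgan basis. Preprint, 2025.
- I. Covert, S. Lundberg, S.-I. Lee. Explaining by removing. *JMLR*, 2021.
- C. Dunkl. A Krawtchouk polynomial addition theorem and wreath products of symmetric groups. *Indiana Univ. Math. J.*, 1976.
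- ExactLLM: Exhaustively evaluated language-model games for benchmarking Shapley value and interaction estimators. arXiv:2612.11095, 2026.
- Y. Filmus, E. Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Relat. Fields*, 2019.
- M. Gögl, H. Xing, C. Yau. Martingale-consistent self-supervised learning. arXiv:2605.11846, 2026.
- J. Harsanyi. A simplified bargaining model for the n-person cooperative game. *Int. Econ. Rev.*, 1963.
- M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. *Globecom*, 1987.
- J. S. Kang et al. Learning to understand: identifying interactions via the Möbius transform. arXiv:2402.02631, 2024.
- J. S. Kang et al. SPEX: scaling feature interaction explanations for LLMs. arXiv:2502.13870, 2025.
- A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. *JCSS*, 2004.
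- M. Li, Q. Zhang. Does a neural network really encode symbolic concepts? *ICML*, 2023.
- E. Moore, C. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 1956.
- Q. Ren, J. Gao, W. Shen, Q. Zhang. Where we have arrived in proving the emergence of sparse interaction primitives in DNNs. *ICLR*, 2024. arXiv:2305.01939.
- C.-P. Tsai, C.-K. Yeh, P. Ravikumar. Faith-Shap: the faithful Shapley interaction index. *JMLR*, 2023.
- Q. Zhang, Q. Ren, S. Lou. Mathematical principles and experimental discoveries of the emergence of symbolic patterns in artificial neural networks. arXiv:2608.06839, 2026.

## A Proofs of the theorems

We write $(m)_j=m(m-1)\cdots(m-j+1)$.

### A.1 Decomposing the output at each level

For $0\le j\le n/2$, let $\mathcal H_j$ be the space of functions $h(S)=\sum_{|A|=j}h_A\mathbf 1[A\subseteq S]$ such that $\sum_{A\supseteq J}h_A=0$ whenever $|J|=j-1$. In particular, $\mathcal H_0$ consists of the constants. We give $\mathcal H_j$ the inner product $\langle h,h'\rangle=\sum_Ah_Ah'_A$.

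**Lemma 1.** *Let $a\le m$, $h\in\mathcal H_j$ and $h'\in\mathcal H_{j'}$. If $j\ne j'$, then $\mathbb E\,h(S_a)h'(S_m)=0$. If $j=j'$, then*
$$\mathbb E\,h(S_a)h'(S_m)=c_j(a,m)\langle h,h'\rangle,\qquad c_j(a,m)=\frac{(a)_j(n-m)_j}{(n)_{2j}}.$$
*Every function on level $m$ is uniquely a sum of elements of $\mathcal H_j$ over $j\le\min(m,n-m)$. Moreover, $\dim\mathcal H_j=\binom nj-\binom n{j-1}$.*

*Proof.* Summing the defining constraints gives $\sum_{A\supseteq J}h_A=0$ for all $|J|<j$.

For $|A|=j$ and $|A'|=j'$, the probability that $A\subseteq S_a$ and $A'\subseteq S_m$ depends only on $|A\cap A'|$. Write it as $\sum_{r\le\min(j,j')}\pi_r\binom{|A\cap A'|}r$. Then
$$\mathbb E\,h(S_a)h'(S_m)=\sum_r\pi_r\sum_{|J|=r}\Big(\sum_{A\supseteq J}h_A\Big)\Big(\sum_{A'\supseteq J}h'_{A'}\Big).$$
Only $r=j=j'$ can contribute, and it contributes $\pi_j\langle h,h'\rangle$.

To find $\pi_j$, take $h=h'=\prod_{i=1}^j(\mathbf 1[2i-1\in S]-\mathbf 1[2i\in S])$, which has squared norm $2^j$. The product $h(S_a)h(S_m)$ is the indicator that each pair has one element in $S_a$ and the other outside $S_m$. This event has probability $2^jc_j(a,m)$.

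Finally, counting constraints gives $\dim\mathcal H_j\ge\binom nj-\binom n{j-1}$. For $j\le\min(m,n-m)$, restriction to level $m$ is injective, and the images are orthogonal. The dimension bounds sum to $\binom nm$, so they are equalities and the images span. ∎

Write $V=\sum_jh_{j,m}$ on level $m$, where $h_{j,m}\in\mathcal H_j$ depends on the sample. Put
$$c_j(m)=c_j(m,m),\qquad f_{j,m}=\sqrt{c_j(m)}\,h_{j,m},$$
with $f_{j,m}=0$ for $j>\min(m,n-m)$. Norms and inner products of the $f_{j,m}$ include the expectation over the sample. Thus $\|V\|_m^2=\sum_j\|f_{j,m}\|^2$. Define
$$T_k(m)=\sum_{j\ge k}\|f_{j,m}\|^2,\qquad T_k=\frac1{n+1}\sum_mT_k(m).$$

For $a<m$, Lemma 1 gives
$$D(a,m)=\sum_j\Big(\|f_{j,a}\|^2+\|f_{j,m}\|^2-2r_j\langle f_{j,a},f_{j,m}\rangle\Big).$$
Here $r_j=c_j(a,m)/\sqrt{c_j(a)c_j(m)}$, and we set $r_j=0$ if the denominator vanishes. Otherwise,
$$r_j^2=\frac{(a)_j(n-m)_j}{(m)_j(n-a)_j}\le\theta^j,\qquad\text{where }\ \theta=\frac{a(n-m)}{m(n-a)} .$$
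For vectors $x,y$, we have
$$\|x\|^2+\|y\|^2-2r\langle x,y\rangle=\|x-ry\|^2+(1-r^2)\|y\|^2=\tfrac{1+r}2\|x-y\|^2+\tfrac{1-r}2\|x+y\|^2 .$$
Therefore
$$(1-\theta^k)\,T_k(m)\le D(a,m),\tag{1}$$
$$\sum_j\|f_{j,m}-f_{j,a}\|^2\le2D(a,m).\tag{2}$$

### A.2 Merging all levels into one model

**Lemma 2.** *Suppose $\|V\|_m\le1$ for all $m$. Let $k\ge1$, $0<\beta\le1/4$, $\delta=\beta^2/(8k)$ and $K=\lceil16k\delta^{-2}\log(2/\beta)\rceil$. Then some interaction model with $2^K(n+1)^{k-1}$ terms has error at most $T_k+8\omega(\delta)+8\beta$.*

*Proof.* If $n\le K$, use the exact expansion with $2^n$ terms. Otherwise $\beta n\ge2k$, and $t=\lfloor\delta n/3\rfloor$ is at least $\delta n/4$.

**The model.** Draw $i_1,\dots,i_K$ uniformly from $N$ and $z$ uniformly from $\{-t,\dots,t\}$, all independently. Estimate the level of a mask by
$$a(S)=\Big\lfloor\frac nK\,\#\{l:i_l\in S\}\Big\rfloor+z .$$
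Call an integer $a$ *active* if $\beta n\le a\le(1-\beta)n$. Set $g(S)=\sum_{j<k}h_{j,a(S)}(S)$ if $a(S)$ is active, and $g(S)=0$ otherwise.

The estimate depends only on $S\cap R$, where $R=\{i_1,\dots,i_K\}$. So every interaction $A$ of $g$ satisfies $|A\setminus R|<k$. There are at most $2^K(n+1)^{k-1}$ such sets.

**Its error.** The law of $a(S)$ depends only on $m=|S|$. By Lemma 1, the expected error at level $m$ is therefore $T_k(m)+\mathbb E_a\,e(a,m)$. Here $e(a,m)\le1$ for inactive $a$. For active $a$,
$$e(a,m)=\sum_{j<k}\|f_{j,m}-\lambda_jf_{j,a}\|^2,\qquad \lambda_j=\sqrt{\frac{(m)_j(n-m)_j}{(a)_j(n-a)_j}} .$$
Every factor in the denominator is at least $\beta n/2$. Hence $e(a,m)\le4(2/\beta)^{2k-2}$ in all cases.

By Hoeffding's inequality, the event $|a(S)-z-m|>t$ has probability at most $2e^{-K\delta^2/8}\le2(\beta/2)^{2k}$. It contributes at most $2\beta^2$.

Outside this event, $|a-m|\le2t\le\delta n$, and each value of $a$ has probability at most $1/(2t+1)$. There are two cases.

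*Case 1: $a$ is inactive.* Then $m$ is within $2\beta n$ of $0$ or $n$. Such levels contribute at most $6\beta$ to the average over $m$.

*Case 2: $a$ is active.* Then $\lambda_j^2$ is a product of $2j$ ratios, each within $2\delta/\beta$ of $1$. So $|\lambda_j-1|\le(1+2\delta/\beta)^k-1\le\beta$. By (2), $e(a,m)\le4D(a,m)+2\beta^2$. There are $4t+1$ possible values of $a-m$, so the average contribution is at most $8\omega(\delta)+2\beta^2$.

The expected error is thus at most $T_k+8\omega(\delta)+8\beta$. Some fixed choice of $i_1,\dots,i_K,z$ does at least as well. ∎

### A.3 Proof of Theorem 1

**Part (a).** Let $k=\lceil2/\delta\rceil$. If $\delta n<1$, then $k>n$ and $T_k=0$.

Otherwise put $t=\lfloor\delta n\rfloor\ge\delta n/2$. For $m\ge t$ and $a=m-t$, we have $\theta\le1-\delta/2$. So (1) gives $T_k(m)\le2D(m-t,m)$. The levels $m<t$ contribute at most $\delta$, and hence $T_k\le2\omega(\delta)+\delta$.

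Apply Lemma 2 with $\beta$ equal to the present $\delta$. Then $K=O(\delta^{-8})$, and the error bound follows because $\omega$ is nondecreasing.

**Part (b).** We first prove an inequality for low-degree polynomials. Let $\nu$ be the measure on $\{0,1\}^b$ that gives each level mass $1/(b+1)$ and is uniform within levels. Let $\mathsf E_i$ be conditional expectation given all coordinates except $i$, and put $\Gamma=\sum_i(\mathrm{Id}-\mathsf E_i)$. This is a sum of $b$ orthogonal projections, so $0\preceq\Gamma\preceq b$.

We have $\mathsf E_iz_i=(1+\sum_{j\ne i}z_j)/(b+1)$. So $\Gamma$ maps a multilinear monomial of degree $d$ to a multilinear polynomial of degree at most $d$, whose coefficients have $\ell_1$ norm at most $2d$. Its eigenvalues on polynomials of degree at most $\Lambda$ are therefore at most $2\Lambda$. By self-adjointness,
$$\langle F,\Gamma F\rangle_\nu\le2\Lambda\|F\|_\nu^2\qquad\text{if }\deg F\le\Lambda.\tag{3}$$
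Let $Z_0\subset\dots\subset Z_b$ be a uniformly random chain. Summing conditional variances over the edges of the cube gives, for every $F$,
$$\langle F,\Gamma F\rangle_\nu=\sum_{l=1}^b\frac{l(b+1-l)}{(b+1)^2}\,\mathbb E\big(F(Z_l)-F(Z_{l-1})\big)^2 .\tag{4}$$
The weights in (4) sum to at least $b/6$.

**A random restriction.** Let $g$ be the given rule model, and fix an integer $1\le t\le\delta n$. Put
$$n_0=\lceil\varepsilon n\rceil\le2\varepsilon n,\qquad b=\lfloor n_0/t\rfloor,\qquad\Lambda=\lceil(2/\varepsilon)\log(s/\varepsilon)\rceil .$$
Since $b\ge\varepsilon/(2\delta)$, we have $\Lambda\le\varepsilon b$.

Choose $a$ uniformly from $\{n_0,\dots,n-2n_0\}$, and order the variables at random. Keep the first $a$ unmasked, split the next $bt$ into $b$ blocks of size $t$, and mask the rest. Switching blocks on and off turns $V$ and $g$ into functions on $\{0,1\}^b$.

At least $\varepsilon n$ variables are fixed in each of the two ways. So a rule longer than $\Lambda$ becomes identically zero, except with probability $(1-\varepsilon)^{\Lambda/2}\le\varepsilon/s$. For each sample, $g$ therefore has degree at most $\Lambda$ with probability at least $1-\varepsilon$. In that case, (3) gives
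$$\langle V,\Gamma V\rangle_\nu\le4\Lambda\|g\|_\nu^2+2b\|V-g\|_\nu^2\le8\Lambda+(8\Lambda+2b)\|V-g\|_\nu^2 .$$
In all cases, $\langle V,\Gamma V\rangle_\nu\le b$.

When the blocks are drawn from $\nu$, the resulting mask is uniform given its level. Each level has probability at most $2/(n+1)$. Thus $\mathbb E\|V-g\|_\nu^2\le2\varepsilon$, and so $\mathbb E\langle V,\Gamma V\rangle_\nu\le15\varepsilon b$.

If $2n_0\le m\le n-2n_0$ and $l\le b$, then $m-lt$ is a possible value of $a$. Hence (4) gives
$$\mathbb E\langle V,\Gamma V\rangle_\nu\ge\frac b6\cdot\frac1{n+1}\sum_{m=2n_0}^{n-2n_0}D(m-t,m).$$
At most $4n_0$ other levels remain, and each has $D\le4$. Therefore $\omega(\delta)\le122\varepsilon$. ∎

### A.4 Proof of Theorem 2

For $a\le m$, strong convexity gives
$$L_m-\Delta_m\le\mathbb E\,\ell\Big(Y,\frac{V(S_m)+V(S_a)}2\Big)\le\frac{L_m+L_a}2-\frac\mu8D(a,m).$$
So $\mu D(a,m)\le8\Delta_m+4(L_a-L_m)$. Take $a=m-t$ and sum over $m\ge t$. The loss differences telescope to at most $t\ell_{\max}$, which proves the bound on $\omega$. The last claim follows from Theorem 1(a). ∎

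### A.5 Proof of Theorem 3(a)

Write $q=\rho(1-\rho)$. Differentiation gives
$$(G^*)'=kG^*(1-G^*)/q.\tag{5}$$
Thus $kE_k=\int q\,dG^*\le1/4$. Also $kE_k\to1/4$, since $dG^*$ concentrates at $\rho=1/2$ as $k\to\infty$.

The next lemma certifies that $G^*$ is extremal.

**Lemma 3.** *There are unimodal functions $\varphi,\psi:[0,1]\to[0,1/4]$ such that $\int_0^1\varphi+\frac1k\int_0^1\psi=E_k$ and*
$$w\le\varphi(\rho)+\psi(G)\,\frac wq\qquad\text{for }0<\rho<1,\quad0\le G\le1,\quad0\le w\le G(1-G).\tag{6}$$

*Proof.* The identity $\kappa(q)=G^*(\rho)(1-G^*(\rho))$ defines an increasing bijection $\kappa$ of $[0,1/4]$. Put
$$\varphi(\rho)=\frac1q\int_0^q\kappa(\tau)\,d\tau,\qquad\psi(G)=\int_0^{1/4}\Big(1-\frac{\kappa(\tau)}{G(1-G)}\Big)_+d\tau ,$$
with value $0$ at the endpoints. These are nondecreasing functions of $\rho(1-\rho)$ and $G(1-G)$ respectively, so they are unimodal.

If $G\in\{0,1\}$, then $w=0$ and (6) is trivial. Otherwise, for every $\tau$,
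$$w\le\kappa(\tau)+\Big(1-\frac{\kappa(\tau)}{G(1-G)}\Big)_+w .$$
Averaging over $\tau\in[0,q]$ gives (6).

Equality holds in (6) when $G=G^*(\rho)$ and $w=\kappa(q)$. Integrating that equality over $\rho$ and using (5) gives the identity for $E_k$. ∎

We now prove the theorem. All implied constants below are absolute. Let $\beta=\gamma/C_0$ for a large constant $C_0$, and take $\delta$ and $K$ from Lemma 2. Put $\eta=\beta\delta$. Since $\eta^3=\beta^9/(8k)^3$, we can choose $c$ so that $\Delta\le\eta^3$. We may assume $n>K$, as otherwise the exact expansion suffices.

**Step 1: approximate orthogonality.** Work in $L^2$ of the sample and the order, and write $V_m=V(S_m)$. For $a\le m$, let $\Pi$ be the projection onto the span of $V_a$ and $V_m$. Pythagoras gives $\|V_m-\Pi Y\|^2\le\Delta_m$. Hence
$$\|V_m\|\le1+\sqrt{\Delta_m},\qquad|\langle Y-V_m,V_a\rangle|\le\sqrt{\Delta_m}\,\|V_a\| .$$
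Call $m$ *good* if $\Delta_m\le\eta^2$. At most an $\eta$ fraction of the levels are not good.

Define $U=V/(1+\eta)$ on good levels, and $U=0$ elsewhere. Then $\|U\|_m\le1$ for all $m$, and
$$\|V-U\|^2\le\eta^2+2\eta+2\eta^3\le\beta^2.\tag{7}$$
From now on, $D$, $\omega$ and $T_k$ refer to $U$, and $U_m=U(S_m)$.

For good $a\le m$, we have $|\langle Y-U_m,U_a\rangle|\le2\eta$. Using this also with $m=a$ gives
$$\langle Y,U_a\rangle=\|U_a\|^2+O(\eta),\qquad D(a,m)=\|U_m\|^2-\|U_a\|^2+O(\eta).$$
Let $G_m=\max_{a\le m}\|U_a\|^2$. This sequence is nondecreasing and lies in $[0,1]$. Since $D\ge0$, we have $G_m=\|U_m\|^2+O(\eta)$ for good $m$. Therefore
$$D(a,m)\le G_m-G_a+O(\eta)\qquad\text{for good }a\le m.\tag{8}$$
Telescoping (8), and using $D\le4$ for the other pairs, gives $\omega(\delta)\le\delta+O(\eta)=O(\beta)$.

**Step 2: two bounds on the tail.** The degree-zero component of $U$ at level $m$ is the average of $U_m$ over the order. Its inner product with $Y$ equals $\langle Y,U_m\rangle$. By Cauchy–Schwarz, its squared norm is at least $G_m^2-O(\eta)$ for good $m$. Since $k\ge1$,
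$$T_k(m)\le G_m(1-G_m)+O(\eta)\qquad\text{for good }m.\tag{9}$$

Let $t=\lfloor\delta n\rfloor\ge\delta n/2$. Call $m$ *regular* if $\beta\le m/n\le1-\beta$ and both $m$ and $m-t$ are good. All but an $O(\beta)$ fraction of the levels are regular.

For regular $m$, put $q_m=\frac mn(1-\frac mn)$ and $x_m=t/(nq_m)$. Then $2\delta\le x_m\le\beta/k$. With $a=m-t$,
$$\frac1\theta=1+\frac{tn}{(m-t)(n-m)}\ge1+x_m,\qquad\text{so}\qquad1-\theta^k\ge\frac{kx_m}{1+kx_m}.$$
Combining (1) and (8), and using $T_k(m)\le1$ and $\eta/x_m\le\beta$, we obtain
$$T_k(m)\le\frac{G_m-G_{m-t}}{kx_m}+O(\beta).\tag{10}$$

**Step 3: summing over levels.** For regular $m$, put $w_m=(T_k(m)-C_1\beta)_+$ and $y_m=kx_mw_m$. For a large absolute constant $C_1$, (9) and (10) give
$$w_m\le G_m(1-G_m),\qquad y_m\le\min(\beta,\ G_m-G_{m-t}).$$
Within one residue class modulo $t$, the intervals $[G_m-y_m,G_m]$ lie in $[0,1]$ and have disjoint interiors. The total variation of $\psi$ is at most $1/2$. So the sum of $\psi(G_m)y_m$ over one class is at most $\int_0^1\psi+\beta/2$.

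There are $t$ classes, and $w_m/q_m=ny_m/(kt)$. Lemma 3 therefore gives
$$\frac1{n+1}\sum_{m\text{ regular}}w_m\le\frac1{n+1}\sum_{m=0}^n\varphi(m/n)+\frac1k\Big(\int_0^1\psi+\frac\beta2\Big)\le E_k+O(\beta).$$
Here the Riemann sum has error $O(1/n)=O(\beta)$, since $\varphi$ is bounded and unimodal. Hence $T_k\le E_k+O(\beta)$.

Lemma 2 now gives a model $g$ of the required size with $\|U-g\|^2\le E_k+O(\beta)$. By (7), also $\|V-g\|^2\le E_k+O(\beta)$. This is at most $E_k+\gamma$ when $C_0$ is large. ∎

### A.6 Proof of Theorem 3(b)

Fix $k$, and let $e_1,\dots,e_d$ be an orthonormal basis of $\mathcal H_k$. By Lemma 1, $d=\Theta(n^k)$. With independent standard Gaussians $\xi_l$, define
$$H(S)=\sqrt{(n)_{2k}/d}\ \sum_{l=1}^d\xi_le_l(S).$$
Permutations of $N$ act orthogonally on $\mathcal H_k$, so the covariance of $H$ is permutation invariant. Its value on a nested pair therefore equals its average over all nested pairs of the same sizes. By Lemma 1,
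$$\mathbb E\,H(S')H(S)=(a)_k(n-m)_k\qquad\text{for }S'\subseteq S,\ |S'|=a,\ |S|=m.\tag{11}$$
For $k\le m\le n-k$, let $\bar H=H/\sqrt{(m)_k(n-m)_k}$ on level $m$.

We first show that a short rule model captures almost none of $\bar H$.

**Lemma 4.** *Fix $0<\beta<1/2$, and let $1\le s=o(n^k/\log^2n)$. Let $g$ be any random rule model with $s$ terms, such that $(g,H)$ is independent of the mask. Then, uniformly over $\beta n\le m\le(1-\beta)n$,*
$$\mathbb E\big(\bar H(S_m)-g(S_m)\big)^2\ge1-o(1).$$

*Proof.* Choose an integer $Q$ with $s\log^2n=o(Q)$ and $Q=o(n^k)$. Draw $Q$ independent uniform masks at level $m$. Let $\mathbf h\in\mathbb R^Q$ list the values of $\bar H$ on them.

**Removing long rules.** Put $\Lambda=\lceil6k\beta^{-1}\log n\rceil$. A rule longer than $\Lambda$ is triggered by a random mask with probability at most $(1-\beta)^{\Lambda/2}\le n^{-3k}$. Let $\mathcal B$ be the event that some long rule of $g$ is triggered by some sampled mask. Then $\Pr(\mathcal B)\le sQn^{-3k}=o(1)$.

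Let $\mathcal U\subseteq\mathbb R^Q$ be the union of all subspaces spanned by the value vectors of $s$ rules of length at most $\Lambda$. It depends only on the masks, and it consists of at most $(2n+1)^{\Lambda s}$ subspaces. Outside $\mathcal B$, the value vector of $g$ lies in $\mathcal U$. Therefore
$$Q\,\mathbb E\big(\bar H(S_m)-g(S_m)\big)^2\ge\mathbb E\operatorname{dist}(\mathbf h,\mathcal U)^2-\mathbb E\big[|\mathbf h|^2\mathbf 1_{\mathcal B}\big].\tag{12}$$
By Cauchy–Schwarz, the last term is at most $Q\sqrt{3\Pr(\mathcal B)}=o(Q)$.

**Comparing with independent Gaussians.** Given the masks, $\mathbf h$ is Gaussian with a covariance matrix $\Sigma$ that has unit diagonal. The entry for masks $S,S'$ is
$$\frac1d\sum_l\frac{e_l(S)e_l(S')}{c_k(m)} .$$
The functions $e_l/\sqrt{c_k(m)}$ are orthonormal on level $m$. So each off-diagonal entry has mean square $1/d$.

Write $\mathbf h=\Sigma^{1/2}\mathbf z$ in distribution, where $\mathbf z$ is a standard Gaussian vector independent of the masks. Since $|\sqrt\lambda-1|\le|\lambda-1|$ for $\lambda\ge0$,
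$$\mathbb E|\mathbf h-\mathbf z|^2\le\mathbb E\|\Sigma-\mathrm{Id}\|_F^2\le Q^2/d=o(Q).$$

If $P$ projects onto a subspace of dimension at most $s$, then $\mathbb E\,e^{|P\mathbf z|^2/4}\le2^{s/2}$. Taking the maximum over the subspaces in $\mathcal U$, Jensen's inequality gives
$$\mathbb E\max_P|P\mathbf z|^2\le4\Lambda s\log(2n+1)+2s\log2=o(Q).$$
Thus $\mathbb E\operatorname{dist}(\mathbf z,\mathcal U)^2=Q-o(Q)$. Distance to $\mathcal U$ is $1$-Lipschitz, so the same holds for $\mathbf h$. Now apply (12). ∎

**The task.** Let $Y$ be a standard Gaussian independent of $H$. For each $k$-element set $A$, put $\zeta_A=k!\,Y+H(A)$.

Encode $\zeta_A$ in $[0,1)$ by a fixed measurable injection. Split the code into $k$ shares that sum to it modulo $1$, using $k-1$ fresh independent uniform variables. Give one share to each $i\in A$. The input variable $X_i$ is the list of all shares given to $i$.

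Any proper subset of the shares of one secret is uniform and independent of $(Y,H)$. So $X_S$ reveals exactly the values $\zeta_A$ with $A\subseteq S$, together with independent noise.

**The Bayes predictor.** For $|S|=m$, define
$$V(S)=\frac{\sum_{A\subseteq S,\,|A|=k}\zeta_A}{(m)_k+(n-m)_k}=\frac{(m)_kY+H(S)}{(m)_k+(n-m)_k}.$$
The denominator is positive because $n\ge2k$. The two expressions agree because $H$ is homogeneous of degree $k$.

For a $k$-element set $A\subseteq S$, (11) gives
$$\mathbb E\,V(S)\zeta_A=\frac{k!\,(m)_k+k!\,(n-m)_k}{(m)_k+(n-m)_k}=k!=\mathbb E\,Y\zeta_A .$$
These variables are centered and jointly Gaussian. So $Y-V(S)$ is independent of the family $(\zeta_A)_{A\subseteq S}$, and $V(S)=\mathbb E[Y\mid X_S]$.

**The lower bound.** Put $G_m=(m)_k/((m)_k+(n-m)_k)$. On levels $k\le m\le n-k$,
$$V(S)=G_mY+\sqrt{G_m(1-G_m)}\,\bar H(S).$$
At a fixed level, the first term can be absorbed into a rule model as one more term. By Lemma 4, the error at level $m$ is therefore at least $G_m(1-G_m)-o(1)$, uniformly for $\beta n\le m\le(1-\beta)n$.

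Also $G_m=G^*(m/n)+o(1)$ uniformly. Averaging over $m$, and letting first $n\to\infty$ and then $\beta\to0$, gives the lower bound $E_k$. ∎

### A.7 Proofs for the scenarios in Section 3.3

**Scenario 1.** Take $H$ from Appendix A.6 with $k=M$, and put
$$V(S)=|S|/n+n^{-M}H(S).$$
Each realization is a polynomial of degree at most $M$, evaluated on the sample $(1,\dots,1)$ with baseline $0$. By Lemma 1, $H$ has mean zero on every level. So the average output at level $m$ is $m/n$.

The term $|S|/n$ is constant on each level. By (11) and Lemma 4, the best rule model with $o(n^M/\log^2n)$ terms has expected error at least
$$\int_0^1\rho^M(1-\rho)^M\,d\rho-o(1).$$
Some realization of $H$ has at least this error.

**Scenario 2.** Let $P=\binom n{n/2}$, and let $\mathcal C$ be any family of sets of size $n/2$. Put $\mathcal A=\mathcal C\cup\{S:|S|>n/2\}$, which is closed under taking supersets.

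Let $Y$ be a uniform sign. Independently for each $A\in\mathcal A$, give the members of $A$ uniform signs conditioned to have product $Y$. Then
$$\mathbb E[Y\mid X_S]=Y\,\mathbf 1[S\in\mathcal A].$$

Suppose that, on some sample, a rule model $g$ with $s\ge1$ terms has mean squared error at most $1/100$ at level $n/2$. Then $\{S:Yg(S)>1/2\}$ differs from $\mathcal C$ on at most $4\%$ of that level.

There are at most $3^{ns}$ choices of rules. For each choice, Sauer's lemma bounds the number of such threshold sets by $(P+1)^{s+1}$. This gives at most $2^{4ns}$ threshold sets in total. By the entropy bound for Hamming balls, each is within $4\%$ of at most $2^{P/4}$ families.

If $s\le P/(8n)$, at most $2^{3P/4}$ of the $2^P$ families $\mathcal C$ are covered. Any uncovered family gives the required task. ∎
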